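# ON ADAPTIVE COOLING FOR RANDOMIZED PARALLEL LOCAL SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Löwe's randomized parallel local search on a finite graph when the inverse temperature is nondecreasing but may depend on the whole past of the search. We consider two classes of such schedules: those confined between two given functions tending to infinity, and those obtained by delaying a given schedule. For each class we find a necessary and sufficient condition for all its members to converge to the global minima. For logarithmic bounds obeying Hajek's condition, and for geometric cooling with sufficiently long stages, the critical ratio of inverse temperatures is $1+1/D$, where $D$ is Catoni's difficulty. For smooth, slowly growing bounds we determine the order of the worst failure probability. If this probability tends to zero and the energy is injective, we obtain its exact asymptotics.

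*Key words and phrases.* Parallel local search, Simulated Annealing, Adaptive cooling, Martingales.

## 1. Introduction

Suppose that we want to minimize a function $U$ on the vertices of a finite connected graph $(X,E)$. Parallel local search inspects the whole neighborhood of the current vertex and moves to its best point, so it stops at the first local minimum. Löwe [L] proposed to draw the next vertex instead from a Gibbs distribution on the neighborhood, at an inverse temperature $\beta_t$ which grows as in Simulated Annealing (SA) [K83].

His main result, Theorem 3.6 of [L], concerns one deterministic schedule $\beta_t=\frac1m\log(1+\zeta t)$, where $m$ and $\zeta$ come from a spectral gap estimate. It bounds the $L^2$ norm of the density of the process with respect to the current invariant measure, and convergence to the minima follows. The method is that of Holley and Stroock [HS88] and Deuschel and Mazza [DM94].

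For deterministic schedules much more is known. Hajek [Ha88] showed that SA converges if and only if $\sum_t e^{-d^*\beta_t}=\infty$, where $d^*$ is the largest depth of a non-global minimum. Tsitsiklis [T89] treated general chains with rare transitions. Precise asymptotics of the law are due to Chiang and Chow [CC89] and Catoni [C91]. Catoni [C92] and Trouvé [Tr96] found the optimal convergence exponent $1/D$, where $D$ is the difficulty of the landscape; see also [CoC98]. Fukushima-Kimura and Sakai [FS26] recently applied this theory to algorithms with parallel trials.

In practice, however, the decision to lower the temperature is often based on the run itself. The position of the search is then no longer a Markov process, and the results above do not apply. Some sufficient conditions are known in this situation. Bélisle [B92] and Ghate and Smith [GS08] allow adaptive temperatures when the proposals reach the whole space in one step. Kolonko and Tran [KT97] study feedback temperatures, which may also rise. Benaïm and Raimond [BR08] and the literature on adaptive Monte Carlo methods, e.g. [FMP11], treat slowly changing random kernels. We know of no analogue of Hajek's necessary and sufficient condition.

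Our purpose is to prove such an analogue, together with the speed of convergence. Let $H(x)$ be the height of the pass between a vertex $x$ and the global minima, and let $d(x)$ be the depth of $x$ below this pass. Both are defined in Section 2. For nondecreasing schedules with arbitrary dependence on the past we show the following.

1. Let $a\le b$ be nondecreasing with $a(t)\to\infty$. All schedules with $a(t)\le\beta_t\le b(t)$ converge if and only if $b$ satisfies Hajek's condition and, for each non-optimal $x$, the integral of $e^{-H(x)a}$ tends to $0$ over late intervals on which the integral of $e^{-d(x)b}$ is at most $1$. The worst failure probability is also bounded from both sides at every time (Theorem 3.7).

2. Let $b(t)\uparrow\infty$. All schedules which run through $b$ with adaptively chosen pauses converge if and only if, for each non-optimal $x$,
$$\int_s^{s+\exp(H(x)b(s))}e^{-d(x)b(r)}\,dr\longrightarrow\infty\qquad(s\to\infty)$$
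(Theorem 3.9). The schedule of [L] satisfies this for every $\zeta>0$, even with $m$ replaced by any positive number $m'\ge d^*$. On the other hand, a convergent schedule can lose convergence by being slowed down.

3. If $a$ grows slowly enough and $b-a$ is bounded, the density stays bounded in the supremum norm, with a non-explicit constant. This covers a corridor around the schedule of [L] (Theorem 4.1).

4. If $a\to\infty$, $a'+b'=o(e^{-d^*b})$ and $U$ is injective, the worst failure probability is asymptotic to
$$\sum_{x\text{ not optimal}}\pi_{a(t)}(x)\,e^{(b(t)-a(t))d(x)},$$
provided this sum tends to $0$ (Theorem 4.3). Here $\pi_\beta$ is the invariant measure.

For $a=b$ these statements reduce to results of the classical type, and what is new is the adaptive case. Schedules which may decrease are not treated.

The proofs replace the spectral gap by supermartingales built from equilibrium potentials. The potential theory is standard [BH15], and martingales built from a kernel with frozen parameter are used in [BR08] and [FMP11]. What allows us to dispense with slow adaptation is that the potentials become monotone in $\beta$ after multiplication by a single factor tending to $1$.

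Section 2 describes the process and the two classes of schedules. Section 3 contains the basic estimates and the convergence criteria. Section 4 deals with the speed of convergence.

## 2. The Model

Let $U$ be non-constant with $\min U=0$, and put $X_0=\{U=0\}$. The edges are the pairs with $q(x,y)>0$, where $q$ is a stochastic matrix with the following properties.

(I) $q$ is irreducible.

(R) $\pi(x)q(x,y)=\pi(y)q(y,x)$ for some probability distribution $\pi$.

(L) $q(x,x)>0$ for all $x$.

Condition (L) says that the current vertex takes part in the selection. It is implicit in [L] and cannot simply be omitted: on a path without loops with energies $0,3,1,1$, the invariant measure concentrates on the last two vertices.

For $\beta\ge0$ put
$$q_\beta(x,y)=\frac{q(x,y)e^{-\beta U(y)}}{\sum_zq(x,z)e^{-\beta U(z)}},\qquad [L_\beta\phi](x)=\sum_yq_\beta(x,y)(\phi(y)-\phi(x)).$$

A *search process* is a càdlàg process $(Y_t,\beta_t)$ in $X\times[0,\infty)$, adapted to a filtration $(\mathcal F_t)$ satisfying the usual conditions, such that $\beta_t$ is nondecreasing and
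$$\phi(Y_t)-\int_0^t[L_{\beta_s}\phi](Y_s)\,ds\quad\text{is a martingale for every }\phi:X\to\mathbb R.\tag{1}$$
Thus $Y$ jumps from $x$ to $y\neq x$ with intensity $q_{\beta_t}(x,y)$. The initial law is arbitrary. For deterministic $\beta_t$ this is the process of [L]. We say that a search process *converges* if $\mathbb P(Y_t\notin X_0)\to0$.

A *corridor* $[a,b]$ is given by deterministic, right-continuous, nondecreasing functions $0\le a\le b<\infty$. Its worst failure probability is
$$F(t)=\sup\mathbb P(Y_t\notin X_0),$$
where the supremum is over all search processes with $a(s)\le\beta_s\le b(s)$ for all $s$.

A *delay* of a deterministic nondecreasing function $b\ge 0$ is a schedule $\beta_t=\lim_{u\downarrow t}b(\theta_u)$, where $\theta$ is adapted and
$$\theta_0=0,\qquad 0\le\theta_t-\theta_s\le t-s\quad(s\le t),\qquad\theta_t\to\infty\ \text{ a.s.}$$
For a left-continuous step function $b$, this means that each stage has a prescribed minimal length and may be prolonged up to any finite stopping time.

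It remains to describe the landscape. Give the edge $(x,y)$ the weight $W(x,y)=U(x)+U(y)$, and put
$$V(x)=\min\{W(x,y):q(x,y)>0\}.$$
By (L) we have $U\le V\le2U$, so $X_0=\{V=0\}$. For $A\ne\emptyset$ and $x\notin A$, let $H_A(x)$ be the minimum, over all paths from $x$ to $A$, of the largest edge weight on the path. Put
$$d_A(x)=H_A(x)-V(x)\ge0.$$
For $A=X_0$ we drop the index. Finally let
$$d^*=\max_{x\notin X_0}d(x),\qquad D=\max_{x\notin X_0}\frac{d(x)}{V(x)},\qquad\rho^*=1+\frac1D=\min_{x\notin X_0}\frac{H(x)}{d(x)}\in(1,\infty].$$
The constant of [L] is $m=\max_{x\ne y}\big(H_{\{y\}}(x)-V(x)-V(y)\big)$, so $m\ge d^*$.

Unless stated otherwise, $c$ and $C$ are positive constants which depend only on $q$ and $U$ and may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$.

## 3. On the Convergence of the Algorithm

We begin with the chain at a fixed temperature. Put
$$\alpha_\beta(x,y)=\pi(x)q(x,y)e^{-\beta W(x,y)},\qquad w_\beta(x)=\sum_y\alpha_\beta(x,y).$$
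Then $q_\beta(x,y)=\alpha_\beta(x,y)/w_\beta(x)$, so $q_\beta$ is reversible with respect to $\pi_\beta=w_\beta/w_\beta(X)$. Moreover $w_\beta$ is nonincreasing in $\beta$, $w_\beta(X)\le1$, and
$$w_\beta(x)\asymp\pi_\beta(x)\asymp e^{-\beta V(x)}.$$
The Dirichlet form is
$$\mathcal E_\beta(\phi)=-\sum_xw_\beta(x)\phi(x)[L_\beta\phi](x)=\frac12\sum_{x,y}\alpha_\beta(x,y)(\phi(x)-\phi(y))^2.$$

Given $A\neq\emptyset$ and $x\notin A$, let $h_\beta(y)$ be the probability that the chain with generator $L_\beta$, started in $y$, hits $x$ before $A$. Let $g_\beta$ be the mean time it spends in $x$ before hitting $A$, when started in $x$. The pair $(A,x)$ will be clear from the context.

**Lemma 3.1.** *The function $L_\beta h_\beta$ vanishes outside $A\cup\{x\}$, equals $-1/g_\beta$ at $x$, and is nonnegative on $A$. Moreover*
$$\sum_{z\in A}w_\beta(z)[L_\beta h_\beta](z)=\frac{w_\beta(x)}{g_\beta}\asymp e^{-\beta H_A(x)},\qquad g_\beta\asymp e^{\beta d_A(x)}.$$

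*Proof.* The first sentence follows from the Markov property, and the equality from the invariance of $w_\beta$. By Dirichlet's principle, $w_\beta(x)/g_\beta=\mathcal E_\beta(h_\beta)$ is the minimum of $\mathcal E_\beta(\phi)$ over all $\phi$ with $\phi(x)=1$ and $\phi|_A=0$.

For the upper bound, take the indicator of the vertices which can be reached from $x$ along edges of weight less than $H_A(x)$. For the lower bound, note that $\phi$ changes by at least $1/|X|$ along some edge of an optimal self-avoiding path. □

Call a function on $[\beta_*,\infty)$ *elementary* if it is a quotient of two finite sums $\sum_ik_ie^{r_i\beta}$, with real $k_i,r_i$ and a denominator without zeros. By Cramer's rule $h_\beta(y)$ and $g_\beta$ are elementary. The next lemma is a simple case of Hardy's theory of orders of growth [H10].

**Lemma 3.2.** *A positive elementary function $\phi$ satisfies $\phi(\beta)\sim ke^{-r\beta}$ and $\phi'/\phi=-r+O(e^{-\eta\beta})$ for some $k,\eta>0$ and $r\in\mathbb R$.*

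*Let $\phi_1,\dots,\phi_n$ be bounded elementary functions, each positive or identically zero. Then there is a continuous function $\chi(\beta)\downarrow1$ such that all $\chi\phi_i$ are nonincreasing. There is also a constant $C'$ such that all $e^{C'\beta}\phi_i$ are nondecreasing.*

*Proof.* For the first assertion, factor the leading exponential out of numerator and denominator. If $\phi$ is bounded, then $r\ge0$, so $(\phi'/\phi)^+$ is integrable. Omitting the zero functions, take
$$\chi(\beta)=\exp\int_\beta^\infty\sum_i(\phi_i'/\phi_i)^+,\qquad C'=\max_i\sup|\phi_i'/\phi_i|.\qquad\square$$

Whether $h_\beta(y)$ equals $0$ or $1$ does not depend on $\beta$. We may therefore fix one $\chi$ on $[0,\infty)$ which serves for all the functions $h_\beta(y)$ and $1-h_\beta(y)$, for all $A,x,y$.

We shall use two consequences of (1). Let $\sigma$ be a stopping time and $k_r\ge0$ a bounded progressive process, and put $Z_r=\exp\int_\sigma^rk_u\,du$. Let $\psi_\beta(y)$ be bounded, continuous and monotone in $\beta$ on the range of the schedule. By the product rule,
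$$Z_r\psi_{\beta_r}(Y_r)-\int_\sigma^rZ_u\,[L_{\beta_u}\psi_{\beta_u}+k_u\psi_{\beta_u}](Y_u)\,du,\qquad r\ge\sigma,\tag{2}$$
is the sum of a martingale and $\sum_y\int_{(\sigma,r]}Z_u1_{\{Y_u=y\}}\,d\psi_{\beta_u}(y)$. Hence (2) is a supermartingale if $\psi$ is nonincreasing in $\beta$, and a submartingale if $\psi$ is nondecreasing.

Secondly, let $\sigma$ run through the times at which $Y$ jumps out of $A$. For predictable $k\ge0$ the compensation formula gives
$$\mathbb E\sum_\sigma k_\sigma h_{\beta_{\sigma-}}(Y_\sigma)=\mathbb E\int_0^\infty k_s1_A(Y_s)[L_{\beta_s}h_{\beta_s}](Y_s)\,ds.\tag{3}$$
We combine it with the inequality $\chi(\beta_\sigma)h_{\beta_\sigma}\le\chi(\beta_{\sigma-})h_{\beta_{\sigma-}}$.

In what follows, $\mathbb P_\sigma$ and $\mathbb E_\sigma$ denote conditioning on $\mathcal F_\sigma$, on the event $\{\sigma<\infty\}$. The hitting times $\tau_x$ and $\tau_A$ are taken from time $\sigma$ on.

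**Lemma 3.3.** *Put $\ell_r=\int_\sigma^r1_{\{Y_u=x\}}\,g_{\beta_u}^{-1}\,du$. Every search process has the following properties.*

*(a) For $u\ge0$,*
$$\mathbb P_\sigma(\ell_{\tau_A}>u)\le\chi(\beta_\sigma)h_{\beta_\sigma}(Y_\sigma)e^{-u}.$$
*For $u=0$ the event on the left is $\{\tau_x<\tau_A\}$.*

*(b) If $A\subset X_0$ and $\sigma\le t$, then both $\mathbb P_\sigma(\tau_x\le t)$ and $\mathbb E_\sigma\ell_t$ are at most*
$$Ch_{\beta_\sigma}(Y_\sigma)+C\,\mathbb E_\sigma\int_\sigma^te^{-H_A(x)\beta_u}\,du.$$

*(c) If $Y_\sigma=x$, $\sigma\le t$, and the schedule on $[\sigma,t]$ is $\mathcal F_\sigma$-measurable, then*
$$\mathbb P_\sigma(\tau_A>t)\ge\exp\Big(-C\int_\sigma^te^{-d_A(x)\beta_u}\,du\Big).$$

*Proof.* (a) By (2) and Lemma 3.1, $e^{\ell_r}\chi(\beta_r)h_{\beta_r}(Y_r)$ is a nonnegative supermartingale up to time $\tau_A$. At the time $\inf\{r:\ell_r>u\}$ the process is in $x$, where $h_\beta=1$. Optional stopping gives the claim.

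(b) Use (2) with $k=0$ and $\psi=\chi h$. Since $w_\beta\asymp1$ on $A$, Lemma 3.1 gives
$$L_\beta\psi_\beta\le Ce^{-H_A(x)\beta}-g_\beta^{-1}1_{\{x\}}.$$
Now stop at $\tau_x\wedge t$ and at $t$, respectively.

(c) The function $\psi_\beta=(1-\chi(\beta)(1-h_\beta))^+$ is nondecreasing in $\beta$. It takes values in $[0,1]$, vanishes on $A$, and equals $1$ at $x$. Outside $A\cup\{x\}$ we have $L_\beta\psi_\beta\ge0$ by convexity, while $[L_\beta\psi_\beta](x)\ge-\chi(\beta)/g_\beta$. So (2) with $k_r=\chi(\beta_r)/g_{\beta_r}$, stopped at $\tau_A\wedge t$, yields $1\le Z_t\,\mathbb P_\sigma(\tau_A>t)$. □

Next we estimate exit times. For $\emptyset\ne S\subset X\setminus A$ put $\delta=\max_Sd_A$. Let $L^S_\beta$ be the generator killed on leaving $S$, and let $\lambda_\beta(S)$ be the smallest eigenvalue of $-L_\beta^S$. Call $\kappa>0$ *admissible above* $\beta_*$ if
$$\sup_{\beta\ge\beta_*}\frac{\kappa e^{-\delta\beta}}{\lambda_\beta(S)}<1.$$
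By Lemma 3.1, $1/\lambda_\beta(S)\le\operatorname{tr}(-L_\beta^S)^{-1}\le Ce^{\delta\beta}$. Hence there is a $\kappa_0>0$ which is admissible above $0$ for all $A$ and $S$.

**Lemma 3.4.** *Let $\kappa$ be admissible above $\beta_*$, let $\beta_\sigma\ge\beta_*$, and let $\tau=\inf\{r\ge\sigma:Y_r\notin S\}$. Put $\Lambda=\int_\sigma^\tau e^{-\delta\beta_u}du$. Then for $x\in S$,*
$$\mathbb E_\sigma e^{\kappa\Lambda}\le C,\qquad\mathbb E_\sigma\big[e^{\kappa\Lambda};\,\tau_x<\tau\big]\le Ch_{\beta_\sigma}(Y_\sigma).$$
*Here $C$ may also depend on $\kappa$ and $\beta_*$.*

*Proof.* Fix $\beta$ and write $\lambda=\lambda_\beta(S)$. For $0\le\nu<\lambda$ let $R_\nu=(-L_\beta^S-\nu)^{-1}$. The strong Markov property at the hitting time of $z$ gives
$$R_\nu(y,z)R_\nu(z,y')\le R_\nu(y,y')R_\nu(z,z).$$
Summing over $z$, we obtain entrywise
$$\partial_\nu R_\nu=R_\nu^2\le(\operatorname{tr}R_\nu)R_\nu\le\frac{|S|}{\lambda-\nu}R_\nu.$$
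Therefore $R_0\le R_\nu\le(1-\nu/\lambda)^{-|S|}R_0$.

Now take $\nu=\kappa e^{-\delta\beta}$ with $\beta\ge\beta_*$, so that $R_\nu\le CR_0$. On $S$ define
$$\phi_1=1+\nu R_\nu1,\qquad\phi_2=\frac{R_\nu(\cdot,x)}{R_\nu(x,x)},$$
and put $\phi_1=1$, $\phi_2=0$ outside $S$. Then $L_\beta\phi_1=-\nu\phi_1$ on $S$, and $L_\beta\phi_2=-\nu\phi_2$ on $S\setminus\{x\}$. Using $R_0(y,z)\le R_0(z,z)$ for the first bound, we get
$$1\le\phi_1\le1+C\nu\operatorname{tr}R_0\le C,\qquad\phi_2\le C\frac{R_0(\cdot,x)}{R_0(x,x)}\le Ch_\beta.$$

The values of $\phi_1$ and $\phi_2$ are elementary in $\beta$, and each is positive or identically zero. Lemma 3.2 provides a bounded factor $\tilde\chi\ge1$ which makes them nonincreasing. Apply (2) with $k_r=\kappa e^{-\delta\beta_r}$. The choice $\psi=\tilde\chi\phi_1$, stopped at $\tau$, gives the first inequality. The choice $\psi=\tilde\chi\phi_2$, stopped at $\tau\wedge\tau_x$, gives
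$$\mathbb E_\sigma[Z_{\tau_x};\,\tau_x<\tau]\le Ch_{\beta_\sigma}(Y_\sigma).$$
Combining this with the first inequality at time $\tau_x$ proves the second. □

We now sort the excursions from a level set by their deepest point. Let $A=\{V<v\}$ with $0<v\le\max V$; this includes the case $A=X_0$. Put $\gamma_t=\sup\{s\le t:Y_s\in A\}$, with $\sup\emptyset=0$. For $x\notin A$ let
$$S_x=\{y\notin A:d_A(y)\le d_A(x)\}.$$
Let $\Omega_x(t)$ be the event that during $[\gamma_t,t]$ the process stays in $S_x$ and visits $x$. Then
$$\{Y_t\notin A\}=\bigcup_{x\notin A}\Omega_x(t).$$

**Lemma 3.5.** *Consider a search process in the corridor $[a,b]$. Let $0\le s_0\le s_1\le t$, and let $\kappa$ be admissible for $S_x$ above $a(s_0)$. Put $B(s,t)=\int_s^te^{-d_A(x)b(u)}du$. Then, with $C$ depending also on $\kappa$ and on the threshold above which it is admissible,*
$$\mathbb P(\Omega_x(t),\gamma_t\le s_1)\le Ce^{-\kappa B(s_0,t)}+C\sum_{z\in A}\int_{s_0}^{s_1}\mathbb P(Y_s=z)\,e^{-(H_A(x)-V(z))a(s)}e^{-\kappa B(s,t)}\,ds.$$

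*Proof.* If $\gamma_t\le s_0$, the process stays in $S_x$ during $[s_0,t]$. Lemma 3.4 and Markov's inequality give the first term.

Otherwise $\gamma_t$ is one of the times $\sigma\in(s_0,s_1]$ at which $Y$ leaves $A$. By Lemma 3.4, the excursion starting at $\sigma$ visits $x$ and stays in $S_x$ until time $t$ with conditional probability at most $Ce^{-\kappa B(\sigma,t)}h_{\beta_{\sigma-}}(Y_\sigma)$. Sum over $\sigma$ by means of (3). For $z\in A$, Lemma 3.1 gives
$$[L_\beta h_\beta](z)\le Ce^{-(H_A(x)-V(z))\beta}.$$
Since $H_A(x)\ge v>V(z)$, we may replace $\beta_s$ by $a(s)$ in this bound. □

For the rest of this section $A=X_0$, unless stated otherwise. For $x\notin X_0$ write
$$I_x(s,t)=\int_s^te^{-H(x)a(u)}\,du,\qquad B_x(s,t)=\int_s^te^{-d(x)b(u)}\,du.$$
The first quantity measures the opportunities to reach $x$ at the highest permitted temperature. The second measures the opportunities to return at the lowest.

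**Lemma 3.6.** *Start the chain with the deterministic schedule $a$ at time $r$ with law $\pi_{a(r)}$. For $r\le s\le t$, it visits $x$ during $[s,t]$ with probability at least $c\min(1,I_x(s,t))$.*

*Proof.* Fix $u\ge r$ and put $p(u',y)=\mathbb P(Y_u=x\mid Y_{u'}=y)$. By the backward equation and the invariance and monotonicity of $w_\beta$, the sum $\sum_yw_{a(u')}(y)p(u',y)$ is nonincreasing in $u'$. Comparing $u'=r$ with $u'=u$ gives $\mathbb P(Y_u=x)\ge w_{a(u)}(x)$.

Define $\ell_t$ as in Lemma 3.3 with $\sigma=s$. By Lemma 3.1 we obtain $\mathbb E\ell_t\ge cI_x(s,t)$. On the other hand, Lemma 3.3(b), applied at the first visit to $x$, gives
$$\mathbb E\ell_t\le C(1+I_x(s,t))\,\mathbb P(\tau_x\le t).\qquad\square$$

We can now prove the first main result. Put $\hat I_x(s,t)=\min(1,I_x(s,t))$ for $s>0$ and $\hat I_x(0,t)=1$, and let
$$\Phi_\kappa(t)=\max_{x\notin X_0}\ \sup_{0\le s\le t}\hat I_x(s,t)\,e^{-\kappa B_x(s,t)}.$$

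**Theorem 3.7.** *There are constants $c,C$, depending only on $q$ and $U$, such that for every corridor and every $t\ge0$*
$$c\,\Phi_C(t)\le F(t)\le C\,\Phi_c(t).\tag{4}$$
*If $a(t)\to\infty$, the following statements are equivalent.*

*(i) Every search process in the corridor converges.*

*(ii) $F(t)\to0$.*

*(iii) The following two conditions hold:*
$$\int_0^\infty e^{-d^*b(t)}\,dt=\infty,\tag{5}$$
$$\lim_{s\to\infty}\ \sup\{I_x(s,t):t\ge s,\ B_x(s,t)\le1\}=0\quad\text{for all }x\notin X_0.\tag{6}$$

*Proof. The upper bound in (4).* Fix $x$, and let $s_0$ be the smallest $s\ge0$ with $I_x(s,t)\le1$. Then $\hat I_x(s_0,t)=1$. Apply Lemma 3.5 with $s_1=t$ and $\kappa=\kappa_0$, which is admissible above $0$. The first term is at most $C\Phi_{\kappa/2}(t)$. For the second, integration by parts gives
$$\int_{s_0}^te^{-H(x)a(s)}e^{-\kappa B_x(s,t)}ds=I_x(s_0,t)e^{-\kappa B_x(s_0,t)}+\kappa\int_{s_0}^tI_x(s,t)e^{-d(x)b(s)}e^{-\kappa B_x(s,t)}ds.$$
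This is at most $3\Phi_{\kappa/2}(t)$.

*The lower bound in (4).* For $s=0$, start in $x$, use the schedule $b$, and apply Lemma 3.3(c). For $s>0$, start with the law $\pi_{a(0)}$, follow $a$, and switch to $b$ at the first visit to $x$ in $[s,t]$. By Lemmas 3.6 and 3.3(c),
$$\mathbb P(Y_t\notin X_0)\ge c\hat I_x(s,t)e^{-CB_x(s,t)}.$$

*(iii) implies (ii).* Let $\varepsilon>0$. By (6) there is an $s_*>0$ such that $I_x(s,t)\le\varepsilon(1+B_x(s,t))$ whenever $s_*\le s\le t$. Hence
$$\Phi_c(t)\le C\varepsilon+\max_xe^{-cB_x(s_*,t)},$$
and the last term tends to $0$ by (5). Clearly (ii) implies (i).

*(i) implies (iii).* If (5) fails, start in a vertex of depth $d^*$ and use the schedule $b$. By Lemma 3.3(c) this process does not converge.

Suppose that (6) fails. Then there are $x$, $\varepsilon>0$ and intervals $[s_k,t_k]$ with
$$s_k\to\infty,\qquad B_x(s_k,t_k)\le1,\qquad I_x(s_k,t_k)\ge\varepsilon.$$
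We have to construct a single process which fails at infinitely many of the times $t_k$.

Call an edge *open* if its weight $W$ satisfies $\int_0^\infty e^{-Wa(u)}du=\infty$. Let $K$ be the component of $x$ in the graph of open edges. Since $I_x(0,\infty)=\infty$, the set $K$ contains some $o\in X_0$.

Suppose that a search process in the corridor is at $o'\in X_0$ at time $r$. Apply Lemma 3.3(b) with $A=\{o'\}$ to each vertex on the other side of the cut $(K,X\setminus K)$. No edge of the cut is open. Hence the conditional probability of ever crossing the cut after time $r$ is at most $\xi(r)$, for a deterministic function $\xi(r)\to0$.

Let $p_k(u,y)$ be the probability that the chain with schedule $a$, started in $y$ at time $u\le s_k$, visits $x$ during $[s_k,t_k]$. We claim that there is a $c_0>0$ such that
$$\text{for every }r\text{ there are }k\text{ and }u\in[r,s_k]\text{ with }\min_{y\in K}p_k(u,y)\ge c_0.\tag{7}$$

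By Lemma 3.6 we can choose $c_0$ such that $\sum_y\pi_{a(u)}(y)p_k(u,y)\ge3c_0$ for all $k$ and $u\le s_k$. The vertices outside $K$ contribute at most $\pi_{a(u)}(X\setminus X_0)+\xi(u)$ to this sum. So $\max_Kp_k(u,\cdot)\ge2c_0$ for large $u$.

Next consider $N(u)=\sum_yw_{a(u)}(y)p_k(u,y)^2\in[0,1]$. The backward equation gives
$$dN=2\,\mathcal E_{a(u)}(p_k(u,\cdot))\,du+\sum_yp_k(u,y)^2\,dw_{a(u)}(y).$$
Consequently $\int_0^{s_k}\mathcal E_{a(u)}(p_k(u,\cdot))\,du\le1$. If $W^*$ is the largest weight of an open edge, it follows that
$$\int_r^{s_k}e^{-W^*a(u)}\Big(\max_Kp_k(u,\cdot)-\min_Kp_k(u,\cdot)\Big)^2du\le C.$$
Since $\int_r^{s_k}e^{-W^*a(u)}du\to\infty$ as $k\to\infty$, the bracket is at most $c_0$ for some $k$ and some $u\in[r,s_k]$. This proves (7).

Choose $r_0>0$ with $\xi(r_0)\le\frac12$ and follow $a$ up to time $r_0$. Then $p=\mathbb P(Y_{r_0}=o)>0$. Given $r_j$, choose $k$ and $u$ by (7) with $r=r_j$. From time $r_j$ on follow $a$, and switch to $b$ at the first visit to $x$ in $[s_k,t_k]$. From time $t_k$ on use $\max(a(\cdot),b(t_k))$. This function agrees with $a$ from some deterministic time $r_{j+1}\ge t_k+1$ on, so the construction can be repeated.

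The resulting schedule is nondecreasing and lies in the corridor. In every round $\mathbb P(Y_u\in K)\ge p/2$. By (7) and Lemma 3.3(c),
$$\mathbb P(Y_{t_k}\notin X_0)\ge\tfrac12\,p\,c_0\,e^{-C}.$$
So this process does not converge. □

For $a=b$ condition (6) is automatic, because $H(x)>d(x)$, and we recover Hajek's criterion. Its sufficiency persists in corridors of unbounded width.

**Corollary 3.8.** *If $a\to\infty$, condition (5) holds, and $\limsup b/a<\rho^*$, then $F(t)\to0$. For $a=a_0\log(1+t)$ and $b=b_0\log(1+t)$ with $0<a_0\le b_0$, all search processes in the corridor converge if and only if*
$$b_0d^*\le1\qquad\text{and}\qquad\frac{b_0}{a_0}<1+\frac1D.$$

*Proof.* If $\limsup b/a<\rho^*$, then $H(x)a-d(x)b\to\infty$ for all $x\notin X_0$, which gives (6). In the logarithmic case, (5) means $b_0d^*\le1$. If $b_0/a_0\ge\rho^*$, then $I_x\ge B_x$ for some $x$, so (5) and (6) cannot both hold. □

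A delay has no deterministic lower bound tending to infinity. We therefore cut the time axis at a stopping time.

**Theorem 3.9.** *Let $b\ge0$ be nondecreasing with $b(t)\to\infty$. Every search process whose schedule is a delay of $b$ converges if and only if, for all $x\notin X_0$,*
$$J_x(s):=\int_s^{s+\exp(H(x)b(s))}e^{-d(x)b(r)}\,dr\longrightarrow\infty\qquad(s\to\infty).\tag{8}$$

*Proof.* Assume (8). Fix $x\notin X_0$ and $\varepsilon\in(0,1)$. For given $t$ define the stopping time
$$\sigma=\inf\{s\ge0:t-s\le\varepsilon e^{H(x)\beta_s}\}\le t.$$
By right-continuity and monotonicity, $\int_\sigma^te^{-H(x)\beta_u}du\le\varepsilon$. On $\Omega_x(t)\cap\{\gamma_t>\sigma\}$ the process visits first $X_0$ and then $x$ during $[\sigma,t]$. By Lemma 3.3(b), applied at the first visit to $X_0$ from time $\sigma$ on, this has probability at most $C\varepsilon$.

Since the schedule is finite at all times, $\sigma\to\infty$ as $t\to\infty$. When $\sigma\ge1$, put $s=\sigma-1$. Then $t-s>\varepsilon e^{H(x)b(\theta_s)}$, and $\beta_{s+r}\le b(\theta_s+r)$ for almost every $r>0$. As the integrand in (8) is nonincreasing,
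$$\int_\sigma^te^{-d(x)\beta_u}du\ge\int_0^{t-s}e^{-d(x)b(\theta_s+r)}dr-1\ge\varepsilon J_x(\theta_{\sigma-1})-1.$$
The right side tends to infinity almost surely.

On $\Omega_x(t)\cap\{\gamma_t\le\sigma\}$ the process stays in $S_x$ during $[\sigma,t]$. By Lemma 3.4, for every $N$ this has probability at most
$$\mathbb P\Big(\int_\sigma^te^{-d(x)\beta_u}du\le N\Big)+Ce^{-\kappa_0N}.$$
Letting $t\to\infty$, then $N\to\infty$ and $\varepsilon\to0$, we obtain $\mathbb P(\Omega_x(t))\to0$.

Conversely, suppose that $J_x(s_k)\le N$ along a sequence $s_k\to\infty$. Put $T_k=e^{H(x)b(s_k)}$. Passing to a subsequence, we may assume that $s_{k+1}\ge s_k+T_k$.

In round $k$, let $\theta$ run at unit speed until it reaches $s_k$, and stop it there. The chain is then homogeneous and irreducible. So at some later deterministic time $r_k$ its law is at least $\frac12\pi_{b(s_k)}$. Put $t_k=r_k+T_k$. If $x$ is visited during $[r_k,t_k]$, let $\theta$ run at unit speed from the first such visit until $t_k$. At time $t_k$ we have $\theta\le s_{k+1}$, and the next round begins.

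This defines a delay of $b$. By Lemma 3.6 for the constant schedule $b(s_k)$, the visit occurs with probability at least $c$. Lemma 3.3(c) then gives $\mathbb P(Y_{t_k}\notin X_0)\ge ce^{-CN}$ for all $k$. □

**Corollary 3.10.** *(a) Let $m'>0$, $m'\ge d^*$ and $\zeta>0$. Then every delay of $\frac1{m'}\log(1+\zeta t)$ converges.*

*(b) Let $\rho>1$ and $\beta^{(k)}=\beta^{(0)}\rho^k$ with $\beta^{(0)}>0$. Let $b$ be the left-continuous step function whose $k$-th stage has value $\beta^{(k)}$ and length $l_k$, where $l_ke^{-d^*\beta^{(k)}}\to\infty$. Then $b$ itself converges for every $\rho$, but all its delays converge if and only if $\rho<1+1/D$.*

*(c) Let $d^*>0$ and $b(t)=\frac1{d^*}\log(t\log t)$ for large $t$. Then $b$ converges, but some delay of $b$ does not.*

*Proof.* (a) With $z=1+\zeta s$,
$$J_x(s)=\frac1\zeta\int_z^{z+\zeta z^{H(x)/m'}}y^{-d(x)/m'}\,dy.$$
If $H(x)\le m'$, this is at least $z^{V(x)/m'}/(1+\zeta)$. Otherwise it is at least $\zeta^{-1}\log(1+\zeta z^{H(x)/m'-1})$. Both bounds tend to infinity.

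(b) Condition (5) holds, so $b$ converges. For $s$ in the $k$-th stage,
$$J_x(s)\ge\min\big(e^{H(x)\beta^{(k)}},l_{k+1}\big)\,e^{-d(x)\beta^{(k+1)}},$$
which tends to infinity if $\rho\,d(x)<H(x)$. If $\rho\,d(x)\ge H(x)$, then $J_x\le1$ at the right endpoint of every stage.

(c) Condition (5) holds, but $J_x(s)\to\log(H(x)/d^*)<\infty$ when $d(x)=d^*$. □

## 4. On the Speed of Convergence

We first carry the boundedness of the density over to adaptive schedules. Put
$$\lambda_*=\liminf_{\beta\to\infty}e^{d^*\beta}\lambda_\beta(X\setminus X_0)>0.$$

**Theorem 4.1.** *Let $a$ be continuously differentiable with $a\to\infty$, let $b-a$ be bounded, and assume*
$$\limsup_{t\to\infty}a'(t)e^{d^*b(t)}<\frac{\lambda_*}{\max V}.\tag{9}$$
*Then there is a constant $C_1$ such that every search process in the corridor satisfies*
$$\mathbb P(Y_t=y)\le C_1\,\pi_{a(t)}(y)\qquad\text{for all }t\ge0,\ y\in X.$$

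*Proof.* In this proof constants may depend on the corridor. We show that $\mathbb P(V(Y_t)\ge v)\le Ce^{-va(t)}$, by induction over the values $v$ of $V$. The case $v=0$ is trivial.

Let $v>0$, $A=\{V<v\}$, $x\notin A$, and $\delta=d_A(x)\le d^*$. There are $0<\kappa'<\kappa$ and $s_0$ such that $\kappa$ is admissible for $S_x$ above $a(s_0)$ and
$$va'\le\kappa'e^{-\delta b}\quad\text{on }[s_0,\infty).$$
Indeed, if $\delta<d^*$ we take $\kappa=\kappa_0$. If $\delta=d^*$ we take $\kappa$ slightly below $\lambda_*$, and use (9) and $\lambda_\beta(S_x)\ge\lambda_\beta(X\setminus X_0)$.

In the notation of Lemma 3.5, it follows that $e^{-va(s)}\le e^{-va(t)}e^{\kappa'B(s,t)}$ for $s_0\le s\le t$. Also $H_A(x)\ge v+\delta$ and $e^{-\delta a}\le Ce^{-\delta b}$. So that lemma and the induction hypothesis give
$$\mathbb P(\Omega_x(t))\le Ce^{-va(t)}\Big(1+\int_{s_0}^te^{-\delta b(s)}e^{-(\kappa-\kappa')B(s,t)}ds\Big)\le Ce^{-va(t)}.$$
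For $t\le s_0$ this bound is trivial. Summing over $x$ completes the induction. □

**Remark 4.2.** The schedule of [L, Theorem 3.6] is $a(t)=\frac1m\log\big(1+\frac{2mc_*}{3M}t\big)$, where we have restored the factor $t$ missing there. Here $c_*e^{-m\beta}$ is a lower bound for the spectral gap, and $M$ bounds $|\partial_\beta\log\pi_\beta|$. Theorem 4.1 applies to the corridor $[a,a+\omega]$ whenever $e^{m\omega}<3/2$.

For $m>d^*$ the left side of (9) vanishes. Let $m=d^*$. A function $\phi$ vanishing on $X_0$ has variance at least $\pi_\beta(X_0)\|\phi\|^2_{L^2(\pi_\beta)}$, so $\lambda_*\ge c_*$. Lemma 3.2 gives $M\ge\max V$. Since $a'e^{ma}=2c_*/(3M)$, condition (9) follows. Thus the density is bounded in $L^\infty$, uniformly over these adaptive schedules. Unlike the constant in the $L^2$ bound of [L], ours is not explicit.

Our last theorem gives the exact cost of adaptivity: the equilibrium weight of each vertex is multiplied by the exponential of its depth times the width of the corridor.

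**Theorem 4.3.** *Let $a\le b$ be continuously differentiable and nondecreasing, with $a\to\infty$ and $a'+b'=o(e^{-d^*b})$. Put*
$$\Psi(t)=\sum_{x\notin X_0}\pi_{a(t)}(x)\,e^{(b(t)-a(t))d(x)}.$$
*Then $F(t)\asymp\min(1,\Psi(t))$ for large $t$. If in addition $U$ is injective and $\Psi(t)\to0$, then*
$$\lim_{t\to\infty}\frac{F(t)}{\Psi(t)}=1.$$

*Proof.* Write $T_x=e^{d(x)b(t)}$ and $\Theta_x(t)=e^{-H(x)a(t)+d(x)b(t)}$, so that $\Psi\asymp\sum_x\Theta_x$. All error terms below are uniform over the search processes in the corridor.

*Step 1: the order of $F$.* We have $(e^{d^*b})'=o(1)$. Hence $e^{d^*b(t)}=o(t)$, and for fixed $N$ both $a$ and $b$ vary by $o(1)$ on $[t-NT_x,t]$. Taking $s=t-T_x$ in (4) gives the lower bound.

Moreover $(\log\Theta_x)'=o(e^{-d(x)b})$. So there is an $s_0$ such that
$$\Theta_x(s)\le\Theta_x(t)e^{\kappa_0B_x(s,t)/2}\qquad(s_0\le s\le t).$$
In Lemma 3.5 the first term is then $o(\Theta_x(t))$, since $B_x(s_0,t)\to\infty$. The integrand is at most $\Theta_x(t)e^{-d(x)b(s)}e^{-\kappa_0B_x(s,t)/2}$. Thus for fixed $N\ge0$,
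$$\mathbb P(\Omega_x(t),\gamma_t\le t-NT_x)\le\big(Ce^{-\kappa_0N/2}+o(1)\big)\Theta_x(t).\tag{10}$$
The case $N=0$ gives the upper bound.

*Step 2: the relevant vertices.* From now on let $U$ be injective, $X_0=\{o\}$ and $\Psi\to0$. Call $x\ne o$ *dominated* if some $y\ne o$ has $H(y)\le H(x)$ and $d(y)\ge d(x)$, with at least one strict inequality. In that case $\Theta_x=o(\Psi)$. Call the other vertices $x\neq o$ *extremal*.

We claim that distinct extremal vertices have distinct depths. Two extremal vertices of equal depth have equal $H$, and hence equal $V$. So it suffices to show that an extremal $x$ has $V(x)=2U(x)$ if $d(x)>0$, and $V(x)=U(x)$ if $d(x)=0$.

Let $d(x)>0$, and suppose that the lowest neighbor $y$ of $x$ has $U(y)<U(x)$. Then $W(x,y)=V(x)<H(x)$, so $y\ne o$ and $H(y)=H(x)$. Since $V(y)\le2U(y)<V(x)$, the vertex $x$ would be dominated. Hence $V(x)=2U(x)$.

Let $d(x)=0$. Then $x$ minimizes $H$. Let $(z,o)$ be the last edge of an optimal self-avoiding path from $x$. If $z\ne x$, the preceding edge has weight greater than $U(z)\ge H(z)$, contradicting minimality. So $z=x$ and $V(x)=H(x)=U(x)$. This proves the claim.

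By Lemmas 3.1 and 3.2 there are constants $j_x,\bar g_x>0$ with
$$[L_\beta h_\beta](o)\sim j_xe^{-H(x)\beta},\qquad g_\beta\sim\bar g_xe^{d(x)\beta}.$$
The product of the left sides is $w_\beta(x)/w_\beta(o)\sim\pi_\beta(x)$. Therefore
$$\Psi(t)\sim\sum_{x\text{ extremal}}j_x\bar g_x\Theta_x(t).\tag{11}$$

*Step 3: the upper bound.* For extremal $x$ let $S^-=\{y\ne o:d(y)<d(x)\}$. Let $\Omega_x'(t)$ be the event that during $[\gamma_t,t]$ the process stays in $S^-\cup\{x\}$ and visits $x$. By Step 2, $\{Y_t\ne o\}$ is covered by these events and by the events $\Omega_y(t)$ with $y$ dominated. The latter have probability $o(\Psi)$ by (10).

Fix $N,\eta>0$, write $T=T_x$, and consider an excursion starting at $\sigma\in(t-NT,t]$. If it realizes $\Omega'_x(t)$, then one of the following happens during this excursion and by time $t$.

1. It stays in $S^-$ during $[\sigma,\sigma+\eta T]$.
2. It visits $x$ and afterwards spends more than $\eta T$ in $S^-$.
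3. It visits $x$ and spends at least $t-\sigma-2\eta T$ there.

The first two cases occur only if $S^-\ne\emptyset$. Then put $d'=\max_{S^-}d<d(x)$.

By Lemma 3.4, case 1 has conditional probability at most $C\exp(-\kappa_0\eta e^{(d(x)-d')b(t)})$. The expected number of excursions considered is at most $NT$. Since $a\le b$, the total contribution is $o(\Theta_x)$.

For case 2, apply Lemma 3.3(a) at time $\tau_x$ to each vertex of $S^-$. The expected time in question is at most $Ce^{d'b(t)}=o(T)$. By Markov's inequality and Lemma 3.3(a) at time $\sigma$, case 2 has conditional probability $o(1)h_{\beta_{\sigma-}}(Y_\sigma)$.

During $(t-NT,t]$ we have $g_{\beta_u}\le(1+o(1))\bar g_xT$ and $\chi(\beta_{u-})=1+o(1)$. So by Lemma 3.3(a), case 3 has conditional probability at most
$$(1+o(1))\,h_{\beta_{\sigma-}}(Y_\sigma)\exp\Big(-\frac{(t-\sigma-2\eta T)^+}{\bar g_xT}\Big).$$

Sum over $\sigma$ with (3), and use (10) for the earlier excursions. This gives
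$$\mathbb P(\Omega'_x(t))\le\big(j_x(\bar g_x+2\eta)+Ce^{-\kappa_0N/2}+o(1)\big)\Theta_x(t).$$
Letting $N\to\infty$ and $\eta\to0$, we obtain $\limsup F/\Psi\le1$ from (11).

*Step 4: the lower bound.* Fix $N>1$. For large $t$ the intervals $\Delta_x=[t-NT_x,\,t-T_x/N]$, with $x$ extremal, are disjoint by Step 2. Follow $a$, and switch permanently to $b$ as soon as an excursion which started in some $\Delta_x$ reaches the corresponding vertex $x$.

By (3), the probability of a switch by time $t$ is $O(N\Psi(t))=o(1)$. Since also $F\to0$, at each time $s\in\Delta_x$ the process is in $o$ and has not yet switched with probability $1-o(1)$.

To compute the law of $Y_t$ we may hold $a$ and $b$ constant after time $t$. Then all hitting times are finite, and each of the two schedules varies by $o(1)$ after time $t-NT_x$. Under either schedule, Lemma 3.2 and (2) show that $e^{\ell_r+C'\beta_r}h_{\beta_r}(Y_r)$ is a submartingale.

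Consider an excursion starting at $\sigma\in\Delta_x$ before the switch. Optional stopping under the schedule $a$ gives
$$\mathbb P_\sigma(\tau_x<\tau_o)\ge(1-o(1))h_{a(\sigma)}(Y_\sigma).$$
On this event, optional stopping under the schedule $b$ gives
$$\mathbb P_{\tau_x}(\ell_{\tau_o}>u)\ge(1-o(1))e^{-u}.$$
After the switch $g_{\beta_r}=(1+o(1))\bar g_xT_x$. Hence, with conditional probability at least
$$(1-o(1))\,h_{a(\sigma)}(Y_\sigma)\exp\Big(-\frac{t-\sigma}{\bar g_xT_x}\Big),$$
the excursion spends more than $t-\sigma$ in $x$, and so it is still running at time $t$. At most one excursion is running at time $t$. Therefore (3) yields
$$F(t)\ge(1-o(1))\sum_{x\text{ extremal}}j_x\bar g_x\Theta_x(t)\big(e^{-1/(N\bar g_x)}-e^{-N/\bar g_x}\big).$$
Let $N\to\infty$ and use (11). □

For the logarithmic corridor of Corollary 3.8 with $b_0d^*<1$ and $b_0/a_0<\rho^*$, the theorem gives $F(t)\asymp t^{-r}$ for large $t$, where
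$$r=\min_{x\notin X_0}\big(a_0H(x)-b_0d(x)\big).$$

**Remark 4.4.** Theorems 3.7, 3.9, 4.1 and 4.3 also hold for classical SA under (I) and (R). Take $W(x,y)=\max(U(x),U(y))$, $V=U$ and $w_\beta=\pi e^{-\beta U}$. The jump rates are again $\alpha_\beta(x,y)/w_\beta(x)$ for $x\ne y$, and the proofs are unchanged. The claim in Step 2 above is then immediate, since $V$ is injective.
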